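# When Is 3-WL with a Cutoff Enough to Distinguish 3D Graphs?

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks for molecules and materials usually see only the neighbors within a cutoff radius. The known proofs that 3-WL distinguishes all 3D point clouds use every pairwise distance. This paper studies local 3-WL, which passes messages along edges within the cutoff and uses only lengths and angles.

We prove that it determines a finite 3D cloud up to isometry under three conditions: the cloud is connected by steps of length at most $s$, the nodes within distance $s$ of each node are not coplanar, and the cutoff is at least $15s$. The cloud may have any size and any symmetry. The same test distinguishes crystals, and more generally Delone sets, in every dimension, once the cutoff exceeds a bound depending only on the dimension, the minimum distance and the covering radius. Without the non-coplanarity condition, no $k$-WL distinguishes all connected cutoff graphs, however large the cutoff is compared with the step length.

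## 1 WL test and graph generation with a cutoff

A *3D graph* is a finite set $X\subset\mathbb R^3$ whose nodes may carry attributes, such as atom types. Two 3D graphs are *congruent* if an isometry, possibly a reflection, maps one onto the other and preserves attributes. The *cutoff graph* $G_r(X)$ joins nodes at distance at most $r$ and labels each edge by its length. As in [1], $k$-WL is the non-folklore test, so 3-WL has the same power as 2-FWL [20].

Let $B(a,t)$ be a closed ball and put $X(a,t)=X\cap B(a,t)$. Fix a cutoff $\rho$. The *star* of a node $a$ is $N(a)=X(a,\rho)$, which includes $a$. *Local 3-WL* labels the pairs $(a,x)$ with $x\in N(a)$. The initial label $c^0(a,x)$ consists of $|a-x|$ and the two attributes. The update function is

$$
c^{t+1}(a,x)=\mathrm{HASH}\Big(c^t(a,x),\ c^t(x,a),\ \{\!\{(c^t(a,y),|x-y|):y\in N(a)\}\!\}\Big),\tag{1}
$$

where HASH is injective. Knowing $|x-y|$ amounts to knowing the angle at $a$. So (1) is the message pattern of DimeNet [6], with loops and reversed edges included. For stars of bounded size, a round takes linear time. The 2-FWL update on $G_{2\rho}(X)$ contains all the data in (1), so 3-WL on that graph is at least as strong.

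Write $c(a,x)$ for the sequence of labels over all rounds, and $c(a)=c(a,a)$ for the *node label*. We use two consequences of (1).

- **(L1)** The label $c(a,x)$ determines $|a-x|$, $c(x,a)$, $c(a)$, $c(x)$ and the two attributes.
- **(L2)** If $c(a,x)=c(a',x')$, there is a bijection $\varphi:N(a)\to N(a')$ with $c(a,y)=c(a',\varphi y)$ and $|x-y|=|x'-\varphi y|$ for all $y\in N(a)$.

For (L2), each round supplies a bijection. There are finitely many bijections, so one of them serves for all rounds.

Two 3D graphs have *the same labels* if their multisets of labels agree in every round. Following Xu [1], we ask which graphs can be generated from given labels, and when there is only one.

When all distances are available, the answer is known. The 2-WL test fails [2, 3], 3-FWL succeeds [1, 3], and so does 3-WL [4]. Li et al. [5] prove completeness of DimeNet with an infinite cutoff. Dym et al. [10] prove completeness for a model in which all pairs exchange vector messages. With a finite cutoff, the results we know of assume generic coordinates [7] or pass equivariant features between nodes [8, 9]. Our main theorem needs neither.

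**Definition.** A 3D graph $X$ is *$s$-solid* if any two nodes are joined by a chain of nodes with steps of length at most $s$, and no set $X(a,s)$ with $a\in X$ lies in a plane.

Every non-planar 3D graph is $s$-solid for some $s$. The least such $s$ measures its gaps and flat pieces, and need not grow with the number of nodes.

**Theorem 1.** *Let $X$ be an $s$-solid 3D graph and let $\rho\ge15s$. Every 3D graph $Y$ with the same local 3-WL labels as $X$ is congruent to $X$. In particular, 3-WL on cutoff graphs of radius at least $30s$ distinguishes $X$ from every non-congruent 3D graph.*

A set in $\mathbb R^d$ is *$(\delta,R)$-Delone* if its nodes are at least $\delta$ apart and every closed ball of radius $R$ contains a node. Every crystal with a full-rank period lattice is of this kind. For a crystal, each round of (1) is a finite computation on the unit cell.

**Theorem 2.** *There is a constant $C=C(d,R/\delta)$, polynomial in $R/\delta$ for fixed $d$, with the following property. Let $X,Y\subset\mathbb R^d$ be $(\delta,R)$-Delone and let $\rho\ge CR$. If a node of $X$ and a node of $Y$ have the same local 3-WL label in every round, then $X$ and $Y$ are congruent.*

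For comparison, 3-WL fails on finite clouds in $\mathbb R^6$ even with all distances [4].

Xu [1] also asks whether the $k$-WL hierarchy is strict on 3D graphs. With a cutoff, and with flat pieces allowed, it is.

**Theorem 3.** *For all $k\ge2$ and $r\ge1$, there are 3D graphs $X,Y$ without attributes, each connected by steps of length at most 1, such that $G_r(X)$ and $G_r(Y)$ are non-isomorphic and $k$-WL does not distinguish them. If node attributes are allowed, one can also require that $(k+1)$-WL distinguishes them.*

## 2 Tricks in local graph generation

Local generation builds one star at a time and joins the stars together. Three kinds of uncertainty arise, which we call *tricks* after [1].

### 2.1 Star tricks

Place a node at the origin, with neighbors $\pm(1,1,0)$, $\pm2(0,1,1)$ and $\pm3(1,0,\epsilon)$, where $\epsilon=1$ or $-1$. In both cases, each neighbor has the same list of distances to each antipodal pair. The two stars are not congruent, because the product of the three inner products changes sign. This is the mechanism of [2]. The data inside a single star therefore need not determine its shape.

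### 2.2 Hinge tricks

Join two small clusters by a straight row of nodes much longer than $2\rho$. Rotating one cluster about the row changes no distance within any star, so the labels stay the same. Similar chains appear in [8]. The solidity condition excludes such hinges.

### 2.3 Propeller tricks

Take a regular tetrahedron with edge length $\rho$. Just outside each vertex, place a tiny equilateral triangle centered on, and perpendicular to, the axis through that vertex. Twist each triangle by $15^\circ$ relative to the opposite face.

Compare the graph with four twists of the same handedness to the graph with one twist reversed. Corresponding stars are congruent, and the three tetrahedron edges in each star are equivalent under rotation. By induction on the rounds, the labels agree. The two graphs are $\rho$-solid and not congruent.

So even when all stars are known, a local rotation axis can hide their relative handedness. This example also shows that the constant 15 in Theorem 1 cannot be replaced by 1.

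## 3 Local 3-WL has no tricks on solid 3D graphs

Throughout this section, $X$ is $s$-solid and $\rho\ge15s$.

### 3.1 The labels identify a center

Without a cutoff, the test computes distances to the barycenter [4]. We first find a replacement for the barycenter. The operator $L$ below is an alignment matrix of the kind used in manifold learning and affine rigidity [11, 12].

**Lemma 1.** *There is a point $o\in\mathbb R^3$ such that nodes of $X$ with equal labels have equal distance to $o$.*

*Proof.* Let $P_a$ be the orthogonal projection of $\mathbb R^{N(a)}$ whose kernel consists of the restrictions of affine functions. These restrictions form the image of the positive semidefinite matrix

$$G_a(x,y)=1+\langle x-a,y-a\rangle,\qquad x,y\in N(a).$$

Choose a polynomial $p$ with $p(0)=1$ that vanishes at every nonzero eigenvalue of every $G_a$. Then $P_a=p(G_a)$ for all $a$.

Call a family of functions $f_a:N(a)\to\mathbb R$ *visible* if $f_a(x)$ depends only on $c(a,x)$. The entry $G_a(x,y)$ is determined by $|x-a|$, $|y-a|$ and $|x-y|$. By (L2), if $(f_a)$ is visible then so is $(G_af_a)$, and hence so is $(P_af_a)$.

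Extend each $P_a$ by zero to $\mathbb R^X$ and set $L=\sum_aP_a$. This operator is symmetric. Its kernel consists of the functions that are affine on every star. If $|a-b|\le s$, then $N(a)\cap N(b)$ contains the non-coplanar set $X(a,s)$, so the affine functions on these two stars agree. By connectivity, $\ker L$ consists of the affine functions on $X$.

Let $U\subset\mathbb R^X$ be the space of functions that depend only on the node label. If $(f_a)$ is visible, then

$$x\longmapsto\sum_{a\in N(x)}f_a(x)$$

belongs to $U$. Indeed, $c(x)$ determines the multiset of labels $c(x,a)$, and each of these determines $c(a,x)$. For $u\in U$ the family $(u|_{N(a)})$ is visible, so $LU\subset U$. By symmetry, $LU^\perp\subset U^\perp$.

Now let $q(x)=|x|^2$. On $N(a)$ it differs by an affine function from $|x-a|^2$, which is visible. Hence $Lq\in U$. Write $q=u+w$ with $u\in U$ and $w\in U^\perp$. Then

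$$Lw=Lq-Lu\in U\cap U^\perp=\{0\}.$$

So $w$ is affine, and $u=q-w$ has the form $|x-o|^2+\text{const}$. ∎

The point $o$ need not be a node. Distances to four non-coplanar points determine a point, so Lemma 1 gives:

- **(L3)** An isometry that maps some $X(a,s)$ into $X$ and preserves node labels fixes $o$.

### 3.2 There are no star tricks away from the center

Let $Y$ be any 3D graph, possibly $X$ itself. An isometry $g$ *fits at* $a\in X$ if $ga\in Y$, $gN(a)=N(ga)$, and $c(a,x)=c(ga,gx)$ for all $x\in N(a)$.

The next proof uses a second anchor point, as in [5], and the empty-cone argument of [4].

**Lemma 2.** *Suppose that $a\in X\setminus\{o\}$ and $c(a,b)=c(a',b')$, with $a',b'\in Y$. Then some isometry fits at $a$ and maps $(a,b)$ to $(a',b')$.*

*Proof.* Translate so that $a=a'=0$. Partition the two stars by the labels $c(a,\cdot)$ and $c(a',\cdot)$ into corresponding classes $A_i$ and $A_i'$. By (L2), $|A_i|=|A_i'|$. Moreover, for $x\in A_i$ and $x'\in A_i'$ we have $|x|=|x'|$ and

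$$\{\!\{\langle x,y\rangle:y\in A_j\}\!\}=\{\!\{\langle x',y'\rangle:y'\in A_j'\}\!\}\quad\text{for all }j.\tag{2}$$

By Lemma 1, $\langle x,o\rangle$ is constant on each $A_i$. It is not identically zero, because $o\ne0$ and $N(a)$ spans $\mathbb R^3$. So some class has a nonzero vector sum $v$. Let $v'$ be the sum of the corresponding class.

By (2), $\langle x,v\rangle=\langle x',v'\rangle$ for $x\in A_i$ and $x'\in A'_i$. Summing over the chosen class gives $|v|=|v'|$. Rotate so that $v=v'$ is vertical. Now $A_i$ and $A_i'$ either are the same point of the vertical axis, or lie on the same horizontal circle centered on that axis.

In the second case, let $\Theta_i,\Theta_i'\subset\mathbb R/2\pi\mathbb Z$ be their sets of polar angles. For $\theta\in\Theta_i$ and $\theta'\in\Theta_i'$, equation (2) becomes

$$\{\!\{\cos(\theta-\eta):\eta\in\Theta_j\}\!\}=\{\!\{\cos(\theta'-\eta'):\eta'\in\Theta_j'\}\!\}.\tag{3}$$

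Let $\theta_0,\theta_0'$ be the angles of $b,b'$. If $b$ is on the axis, then $b=b'$, and we instead take any two angles from corresponding classes.

Choose $\theta_1\in\bigcup_j\Theta_j$ at the least positive angular distance $\alpha$ from $\theta_0$. Since $N(a)$ is not coplanar, $\theta_1$ exists and $\alpha<\pi$. By (3), the corresponding class contains an angle $\theta_1'$ at distance $\alpha$ from $\theta_0'$, and no primed angle has a smaller positive distance from $\theta_0'$. After an isometry fixing the axis, we may assume $\theta_0'=\theta_0$ and $\theta_1'=\theta_1$.

Fix $j$ and put $\nu=\mathbf 1_{\Theta_j}-\mathbf 1_{\Theta_j'}$. By (3), $\nu$ is odd under reflection in $\theta_0$ and under reflection in $\theta_1$. It vanishes inside the arc between them by minimality, and at the endpoints by oddness. Repeated reflections of this arc cover the circle. Hence $\nu=0$, and all corresponding classes coincide. ∎

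### 3.3 Rotation axes are rare away from the center

For the rest of Section 3, put the origin at $o$. For a node $a\ne0$, let $H_a$ be the group of linear isometries that fix $a$ and permute $X(a,2s)$, preserving node labels. It is finite because $X(a,2s)$ spans $\mathbb R^3$.

Call $a$ *axial* if $H_a$ contains a nontrivial rotation, and *plain* otherwise. For a plain node, $H_a$ is trivial or is generated by one reflection.

The next proof is a local version of Leech's analysis of balanced sets on a sphere [13], whose classification is also used in [10].

**Lemma 3.** *If $a\in X$ and $|a|>4s$, then $X(a,s)$ contains a plain node.*

*Proof.* Suppose that every node of $X(a,s)$ is axial. Let $S$ be the set of all nodes with label $c(a)$. It lies on a sphere about the origin. By Lemma 2 and (L3), the stars at any two nodes of $S$ are related by a linear isometry that preserves node labels.

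Take $b\in X(a,s)$ and a nontrivial rotation in $H_b$. The orbit of $a$ under this rotation lies in $S$. Its sum is a nonzero multiple of $b$, since $\langle a,b\rangle>0$. As $X(a,s)$ spans $\mathbb R^3$, so does $S$.

Now take $b$ not parallel to $a$. We have $\sin\angle(a,b)<1/4$, so $\angle(a,b)<15^\circ$. The orbit then contains a second node within distance $2s$ of $a$, at an angle less than $30^\circ$ from it. Thus the least angle $\gamma$ between distinct nodes of $S$ satisfies

$$0<\gamma<30^\circ,$$

and its chord has length at most $2s$.

Join the nodes of $S$ at angle $\gamma$ by great-circle arcs. The arcs have the same arrangement at every node, say with degree $k\ge1$. Two arcs at a node make an angle greater than $60^\circ$, as otherwise their other ends would be closer than $\gamma$. So $k\le5$. A rotation of prime order $m$ in $H_a$ permutes the $k$ arcs at $a$ freely, so $m$ divides $k$. There are two cases.

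*Case 1: $m$ is odd.* Then $k=m\in\{3,5\}$, and consecutive arcs meet at the angle $2\pi/k$. Walk along the arcs, always leaving a node by the next arc clockwise. The nodes visited form an orbit of one rotation. By the minimality of $\gamma$, each step joins adjacent points of this orbit.

We obtain a regular spherical $q$-gon with side $\gamma$ and angle $2\pi/k$. The right triangle formed by its center, a vertex and the midpoint of an adjacent side gives

$$\cos(\pi/q)=\cos(\gamma/2)\sin(\pi/k).$$

Here $0.96<\cos(\gamma/2)<1$. For $k=3$, the right side lies strictly between $\cos(\pi/5)$ and $\cos(\pi/6)$. For $k=5$, it lies strictly between $\cos(\pi/3)$ and $\cos(\pi/4)$. No integer $q$ is possible.

*Case 2: $m=2$.* Then $k\in\{2,4\}$, and every arc continues straight through both of its ends. So the arcs form $\ell$ full great circles, and $\ell\ge2$ because $S$ spans.

Arcs on distinct circles can meet only at common endpoints, since otherwise two nodes would be closer than $\gamma$. Therefore $k=4$, and every node lies on exactly two circles. Each circle carries $2(\ell-1)$ nodes, so $\gamma=180^\circ/(\ell-1)$.

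The circles meet at angles strictly between $60^\circ$ and $120^\circ$. Hence the caps of radius $30^\circ$ about their $2\ell$ poles are disjoint. Comparing areas gives $\ell(1-\cos30^\circ)\le1$. So $\ell\le7$ and $\gamma\ge30^\circ$, a contradiction. ∎

### 3.4 There are no propeller tricks between plain nodes

**Lemma 4.** *Let $a,b\in X\setminus\{0\}$ satisfy $|a-b|\le13s$ and $H_a\cap H_b=\{1\}$. Any isometry that fits at $a$ also fits at $b$.*

*Proof.* Let $g$ fit at $a$. By (L1), $c(b,a)=c(gb,ga)$. Lemma 2 gives an isometry $h$ that fits at $b$ and agrees with $g$ at $a$ and $b$.

Both maps send $N(a)\cap N(b)$ onto $N(ga)\cap N(gb)$ and preserve node labels. So $\tau=h^{-1}g$ fixes $a$ and $b$, and permutes $N(a)\cap N(b)$, preserving node labels. This set contains $X(a,2s)$ and $X(b,2s)$, because $\rho\ge15s$. By (L3), $\tau$ is linear. Hence $\tau\in H_a\cap H_b$, and $g=h$. ∎

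**Lemma 5.** *Let $p,q$ be plain nodes with $|p-q|\le12s$. Any isometry that fits at $p$ also fits at $q$.*

*Proof.* If $H_p\cap H_q$ is trivial, apply Lemma 4. Otherwise $H_p=H_q=\{1,\sigma\}$ for a reflection $\sigma$. Choose $x\in X(p,s)$ outside its mirror plane. Then $x\ne0$ and $\sigma\notin H_x$. Apply Lemma 4 to $(p,x)$ and then to $(x,q)$. ∎

### 3.5 Local 3-WL generates a unique graph

*Proof of Theorem 1.* Equal labels imply that $|X|=|Y|$ and that every node label of $X$ occurs in $Y$. By Lemma 2, some isometry fits at any given node $a\ne0$. It suffices to find an isometry that fits at a set of nodes whose stars cover $X$. Such a map sends $X$ into $Y$, hence onto $Y$, and preserves attributes.

Call a node *far* if its norm exceeds $4s$. If there is no far node, then $X$ has diameter at most $8s$, and one star covers it.

Otherwise, use Lemma 3 to choose a plain node $p(y)$ within distance $s$ of each far node $y$. Fix a far node $y_0$ and an isometry $g$ that fits at $p(y_0)$.

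Given $x\in X$, take a chain from $y_0$ to $x$ with steps at most $s$. Let $y_0,\dots,y_j$ be its far nodes in order. Two successive far nodes either are adjacent in the chain or both have norm at most $5s$. In either case,

$$|p(y_i)-p(y_{i+1})|\le12s.$$

By Lemma 5, $g$ fits at $p(y_j)$. Finally, either $x=y_j$, or $|x|\le4s$ and $|y_j|\le5s$. So $|x-p(y_j)|\le10s$, and $x$ lies in the star of $p(y_j)$. ∎

## 4 Local 3-WL can distinguish all crystals

A crystal has no distinguished center. It does have nodes in many directions, and we use a distant node to fix a frame for a small patch. Passing from patches to the whole set is in the spirit of the local theorem of crystallography [14].

Let $X,Y$ be as in Theorem 2. Call $X(a,6R)$ the *patch* of $a$, and $X(a,3R)$ its *small patch*. We use three elementary facts about either set.

- A patch has at most $K=\lceil(1+12R/\delta)^d\rceil$ nodes, by comparing volumes.
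- A small patch affinely spans $\mathbb R^d$, since $B(a+2Ru,R)$ contains a node for every unit vector $u$.
- Any two nodes are joined by steps of length at most $3R$. To see this, subdivide the segment between them and move each division point to a nearest node.

### 4.1 Most directions determine a patch

**Lemma 6.** *For each $a\in X$ there is a nonzero polynomial $F_a$ on $\mathbb R^d$, of degree at most*

$$D=2\big(K^d+K^{d+2d^2}+K^{3d+1}\big),$$

*such that the following hold whenever $F_a(z)\ne0$.*

1. *The identity is the only isometry that fixes $a$ and $z$ and permutes the small patch of $a$.*
2. *Let $a'\in Y$ and $z'\in\mathbb R^d$ satisfy $c(a')=c(a)$ and $|z'-a'|=|z-a|$. Let $\varphi$ be a bijection between the patches of $a$ and $a'$ with $|\varphi x-a'|=|x-a|$ and $|\varphi x-z'|=|x-z|$ for all $x$. Then $\varphi$ extends to an isometry mapping $(a,z)$ to $(a',z')$.*

*Proof.* Put $a=a'=0$, and let $A,A'$ be the two patches. The set $I=\{\langle x,y\rangle:x,y\in A\}$ has at most $K^2$ elements. By (L2), it also contains all inner products in $A'$. Let $F_a$ be the product of the following nonzero polynomials in $z$.

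- (a) $|\tau z-z|^2$, for each linear isometry $\tau\ne1$ that permutes the small patch.
- (b) $z^\top(M\Gamma^{-1}M^\top-\mathrm{Id})z$, whenever this polynomial is nonzero. Here $M$ is any $d\times d$ matrix with columns in $A$, and $\Gamma$ is any invertible symmetric $d\times d$ matrix with entries in $I$.
- (c) $\langle x-w,z\rangle$, for each $x\in A$ and each vector $w\ne x$ whose inner products with some basis contained in $A$ all lie in $I$.

There are at most $K^d$, $K^{d+2d^2}$ and $K^{3d+1}$ factors of the three kinds. Statement 1 follows from (a).

For statement 2, we have $\langle x,z\rangle=\langle\varphi x,z'\rangle$ for all $x\in A$. Choose $x_1,\dots,x_d\in A$ whose images form a basis. Let $M$ and $M'$ have columns $x_i$ and $\varphi x_i$, and put $\Gamma=M'^\top M'$. Then $M'^\top z'=M^\top z$, so

$$|z|^2=|z'|^2=z^\top M\Gamma^{-1}M^\top z.$$

By (b), $M\Gamma^{-1}M^\top=\mathrm{Id}$. Thus $M$ is invertible and $\Gamma=M^\top M$. The map $g=M'M^{-1}$ is therefore orthogonal, and $gz=z'$.

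For $x\in A$, put $w=g^{-1}\varphi x$. Then $\langle w,x_i\rangle\in I$ for all $i$, and $\langle w,z\rangle=\langle x,z\rangle$. By (c), $w=x$. ∎

Set $m=2D+K^d$ and $\Lambda=(2m^2+1)R$.

**Lemma 7.** *A nonzero polynomial $F$ of degree at most $m$ cannot vanish on all of $X(a,\Lambda)$.*

*Proof.* Let $\mu>0$ be the maximum of $|F|$ on $B(a,\Lambda)$. Kellogg's inequality [15] states that $|\nabla F|\le m^2\mu/\Lambda$ on this ball. Every point of the ball is within $2R$ of a node in the ball. If $F$ vanished at all these nodes, then $\mu\le2Rm^2\mu/\Lambda<\mu$. ∎

### 4.2 Neighboring patches use the same isometry

*Proof of Theorem 2.* Take $C=2m^2+7$, so that $\rho\ge\Lambda+6R$. Say that an isometry $g$ is *anchored at* $a$ if it maps the patch of $a$ onto the patch of a node $ga\in Y$, and some $z\in N(a)$ satisfies

$$F_a(z)\ne0,\qquad gz\in Y,\qquad c(a,z)=c(ga,gz).$$

Suppose that $c(a)=c(a')$. Lemma 7 gives $z\in N(a)$ with $F_a(z)\ne0$. By (L2), there is $z'$ with $c(a,z)=c(a',z')$. Apply (L2) to this pair and restrict the bijection to the patches. Lemma 6(2) gives an isometry $g$ anchored at $a$.

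We claim that an isometry $g$ anchored at $a$, with witness $z$, is also anchored at each $b\in X(a,3R)$.

By Lemma 7, choose $w\in X(a,\Lambda)$ with $F_a(w)F_b(w)\ne0$ and

$$\langle z-a,\tau w-w\rangle\ne0\tag{4}$$

for every isometry $\tau\ne1$ that fixes $a$ and permutes its patch. This is possible because there are at most $K^d$ such maps, and each expression in (4) is a nonzero affine function of $w$ by Lemma 6(1). We now apply (L2) three times.

*At $(a,z)$.* There is a node $w'$ with $c(a,w)=c(ga,w')$ and $|w'-gz|=|w-z|$. As above, some isometry $g_1$ maps the patch of $a$ onto that of $ga$ and maps $(a,w)$ to $(ga,w')$. For $\tau=g^{-1}g_1$, we have $|\tau w-z|=|w-z|$ and $|\tau w-a|=|w-a|$. By (4), $\tau=1$. So $w'=gw$, and $c(w,a)=c(gw,ga)$.

*At $(w,a)$.* We obtain a bijection $N(w)\to N(gw)$ that preserves the labels $c(w,\cdot)$ and carries distances from $a$ and $w$ to distances from $ga$ and $gw$. It restricts to a bijection between the patches of $a$ and $ga$. By both parts of Lemma 6, this restriction is $g$. Thus $c(w,b)=c(gw,gb)$, and so $c(b,w)=c(gb,gw)$.

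*At $(b,w)$.* Lemma 6(2) gives an isometry $h$ between the patches of $b$ and $gb$ that maps $(b,w)$ to $(gb,gw)$. The small patch of $b$ lies in the patch of $a$. So $h^{-1}g$ permutes it and fixes $b$ and $w$. By Lemma 6(1), $h=g$. This proves the claim.

By connectivity, $g$ is anchored at every node. Hence $gX\subset Y$, and attributes are preserved. Every node of $Y$ is within $R$ of some $ga$, so it lies in the image of a patch. Therefore $gX=Y$. ∎

## 5 Does a larger $k$ help on graphs with flat pieces?

The hinge trick gives different shapes with isomorphic cutoff graphs. Theorem 3 says that $k$-WL can also miss a difference between the cutoff graphs themselves. To prove it, we realize the construction of Cai, Fürer and Immerman [16] with straight wires.

We use two standard facts.

- For $k\ge2$, $k$-WL fails to distinguish two labeled graphs exactly when Duplicator wins the bijective $k$-pebble game [16, 17, 20]. In each move, Spoiler lifts a pebble pair, Duplicator chooses a bijection between the node sets, and Spoiler places the pair on a node and its image. Duplicator must keep the pebbled map a partial isomorphism.
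- On a connected graph of treewidth at least $k$, a robber can evade $k$ cops forever [18]. When a cop announces where it will land, the robber may run along any path that avoids the other cops.

### 5.1 Construction

Let $F$ be a connected simple cubic graph of treewidth at least $k$, with a proper edge coloring by $1,2,3$. A large hexagonal grid on a torus will do. Choose algebraically independent reals $t_f$, one for each edge $f$. Place a vertex $u$ at

$$p_u=T(t_{f_1},t_{f_2},t_{f_3}),$$

where $f_i$ is its edge of color $i$. An edge of color $i$ is then perpendicular to the coordinate vector $e_i$. We choose a large integer $M$ first, and a much larger $T$ afterwards.

For each edge $uv$ of color $i$ and each sign $\sigma$, form a *wire* along the polygonal path through

$$p_u+\sigma e_i,\quad p_u+\sigma Me_i,\quad p_v+\sigma Me_i,\quad p_v+\sigma e_i.$$

Subdivide its two short sides with spacing 1, and its long side evenly with spacing in $(0.9,1]$. Use the same spacing for both signs.

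The *core* of $u$ consists of the four nodes $p_u+\frac23(\epsilon_1,\epsilon_2,\epsilon_3)$ with $\epsilon_i=\pm1$ and $\epsilon_1\epsilon_2\epsilon_3=1$. To *invert* a core is to require the product $-1$ instead. The *hub* of $u$ consists of its core and its six short sides. Let $X$ contain all cores and wires. Obtain $Y$ by inverting the core of one vertex $u_0$.

**Any two nodes within distance $r$ lie in one hub or on one wire.** We check this for disjoint edges and then for adjacent edges.

Disjoint edges of the same color lie in distinct parallel planes. Now let $f,f'$ be disjoint edges of colors 1 and 2. The line of $f$ meets the plane $x_2=Tt_{f'}$ at a height that depends nontrivially on $t_{f'}$. The line of $f'$ meets the plane $x_1=Tt_f$ at a height that does not involve $t_{f'}$. So the lines are disjoint, and their distance grows with $T$. The other pairs of colors are the same.

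At a common vertex, edges of colors 1 and 2 have directions $(0,\alpha,\beta)$ and $(\alpha',0,\beta')$. By algebraic independence, these four numbers are nonzero and $|\beta/\alpha|\ne|\beta'/\alpha'|$. Hence the rays in these directions from $\pm e_1$ and $\pm e_2$ are pairwise disjoint. Each meets the coordinate axes only at its starting point. Their positive separations exceed $r$ after scaling by a large $M$. This proves the assertion.

### 5.2 The cutoff graphs are not isomorphic

Call two distinct nodes *bonded* if their distance is at most 1. Consecutive wire nodes are bonded. The core node with signs $\epsilon$ is bonded to the three wire ends $p_u+\epsilon_ie_i$. There are no other bonds, and both bond graphs are connected.

The nodes of bond degree three form one component for each vertex of $F$. The core nodes are those among them with no neighbor of degree two. The following property is therefore invariant under isomorphism: one can choose a node from each core so that every wire has both ends, or neither end, bonded to a chosen node.

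In $X$, choose the signs $(1,1,1)$ everywhere. In $Y$, such a choice would give equal signs at the two ends of every edge of $F$. The product of all chosen signs would then be $1$, whereas the cores force it to be $-1$. So $G_r(X)\not\cong G_r(Y)$.

### 5.3 $k$-WL cannot distinguish them

We follow the cops-and-robber strategy of [19]. For a set $E$ of edges, define a map $\psi_E$ as follows. Reflect the wires of each $f\in E$ in the plane $x_i=Tt_f$, where $i$ is the color of $f$. On each hub, apply the product of the reflections for its incident edges in $E$. Leave the other wires fixed.

These rules agree on the short sides, and they move each hub and each wire isometrically. So $\psi_E$ is an isomorphism of cutoff graphs from $X$ to the copy of $X$ whose cores are inverted at the vertices of odd degree in $E$.

Assign hub nodes to their vertex. Assign the other nodes on the wires of an edge to one fixed endpoint of that edge. Regard each pebble as a cop on its assigned vertex.

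Duplicator maintains a robber position $v$ and a set $E$ whose odd-degree vertices are $\{u_0\}\triangle\{v\}$. She starts with $v=u_0$ and $E=\varnothing$. Outside the core of $v$, the map $\psi_E$ is an isomorphism from $G_r(X)$ to $G_r(Y)$. She keeps all pebble pairs consistent with it.

When a pebble is lifted, let $Q_u$ be the robber's escape path if that cop announces $u$. On the nodes assigned to $u$, Duplicator uses $\psi_{E\triangle Q_u}$. These maps combine to a bijection $X\to Y$, since $Q_u$ does not end at $u$. The paths avoid the other cops, so the other pebble pairs remain consistent. Duplicator wins.

It remains to prove the last statement of Theorem 3. Let $j\ge k$ be the largest number of pebbles with which Duplicator wins. It is finite because the graphs are not isomorphic.

If $j>k$, give an unmarked node a new attribute, and give the same attribute to its image under her first bijection. By leaving one pebble on this pair, she wins the new game with $j-1$ pebbles. So each marking lowers $j$ by at most one. If every node were marked, two pebbles would distinguish the graphs. The process therefore reaches $j=k$. This completes the proof of Theorem 3. ∎

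### 5.4 Future work

Theorem 1 holds with the constant 15 and fails with the constant 1, and we do not know the best value. The constant in Theorem 2 is very large. We do not know whether it can be made independent of $R/\delta$ in three dimensions. All our results use exact distances, so stability under noise remains to be studied.
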